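\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath, amssymb}
\usepackage{stmaryrd}
\usepackage{cite}

\newcommand{\msf}{\mathsf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mcl}{\mathcal}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxast}
\def\p#1{p_{\mathsf{#1}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}{Remark}

\title{Spatially Coupled LDPC Codes Achieve the Symmetric Information Rate of Deletion and Duplication Channels without Markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that cosets of regular spatially coupled LDPC codes, sent without markers or an inner code, achieve the symmetric information rate of every memoryless binary-input synchronization error channel with a finite output alphabet and output lengths with exponential tails. The ensemble depends only on the rate and on its gap to the information rate. The decoder knows the channel. It runs a fixed number of rounds of belief propagation with a windowed trellis detector, followed by bit flipping. When a fixed shaping map is added and codewords are sent back to back, the same codes achieve the capacity in quasi-linear time.
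\end{abstract}

\section{Introduction}

Iyengar, Siegel and Wolf \cite{isw} described a synchronization error channel (SEC) by a state that records the drift between input and output. They pointed out that this description is a factor graph, and suggested that it might lead to good codes. The most direct way to use it is to attach the Tanner graph of a low-density parity-check (LDPC) code and run belief propagation (BP). The obstacle is that the drift is unbounded. On the deletion channel, the received word alone says almost nothing about a bit in the middle of the block, because the receiver cannot tell where to look for it. The usual remedy is to insert markers or a watermark.

We show that spatial coupling makes these unnecessary. Consider a memoryless binary-input SEC with a finite output alphabet and output lengths with exponential tails. Cosets of the standard regular coupled ensemble achieve its symmetric information rate (SIR), when decoded by BP with a windowed detector and a final bit-flipping step (Theorem~\ref{thm_main}). A single code serves all deletion-duplication-substitution channels whose SIR exceeds the rate by a fixed amount, provided that the duplication probability is bounded away from one (Corollary~\ref{cor_univ}). With a shaping map, the codes reach the capacity at quasi-linear cost (Corollary~\ref{cor_cap}).

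The proof has two parts. First, we let each segment of about $\ln^2 n$ symbols find its own timing in every round, with the current messages from the parity checks acting as its watermark. Not knowing the timing costs the segment only $O(\log n)$ bits of information. The resulting detector changes with the block length $n$, and we have no mixing or smoothness estimate for it. The second part is therefore a coupling theorem that needs none (Proposition~\ref{prop_sat}). It applies to an arbitrary channel acting on a block of bits, and its degrees, coupling width and number of rounds do not depend on that channel.

Section~\ref{sec_sec} defines the channels and reviews earlier work. Section~\ref{sec_code} describes the codes and the decoder. The results are stated and proved in Section~\ref{sec_rates}, and Section~\ref{sec_conc} lists what remains open.

\section{Synchronization Error Channels} \label{sec_sec}

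\begin{rem}[Notation]
We write $[n]=\{1,\dots,n\}$, $[m:n]=\{m,\dots,n\}$ and $X_{[n]}=(X_1,\dots,X_n)$. The substring $y_{s+1}\cdots y_{s'}$ is $y_{(s,s']}$, and $|y|$ is the length of $y$. Information is measured in bits, and i.u.d.\ means independent and uniformly distributed. The letter $c$ denotes positive constants that may change from line to line.
\end{rem}

A memoryless SEC $q$ has finite alphabets $\mbb X$ and $\mbb Y$. It replaces each input symbol $x$, independently, by a possibly empty string $\overline y$ over $\mbb Y$, drawn with probability $q(\overline y|x)$. Let $N_j$ be the total length of the first $j$ strings. The receiver sees only the concatenation $Y_{[N_n]}$. We assume throughout that the mean length is positive for every $x$, and that the lengths have \emph{exponential tails}: for some $\theta>0$,
\begin{equation} \label{eq_tail}
\sum_{\overline y} q(\overline y|x)\,e^{\theta|\overline y|}\le 2\qquad\forall\ x\in\mbb X .
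\end{equation}

\begin{thm}[Dobrushin \cite{dob}] \label{thm_dob}
The capacity of $q$ is
\[
C=\inf_{m\ge1}\ \max_{\msf P(X_{[m]})}\frac1m I(X_{[m]};Y_{[N_m]}).
\]
\end{thm}

When $\mbb X=\{0,1\}^b$, the SIR per input bit is
\begin{equation} \label{eq_sir}
\mcl I(q)=\lim_{m\to\infty}\frac{I(X_{[m]};Y_{[N_m]})}{bm},\qquad X_{[m]}\text{ i.u.d.}
\end{equation}
The numerator is subadditive in $m$, so the limit is also the infimum. The main case is $b=1$. Larger $b$ will be needed for shaping. We write $\mu$ for the mean output length of a uniform input symbol.

\begin{eg}[Noisy Deletion-Duplication Channel] \label{eg_ddc}
Each input bit is deleted with probability $\p d<1$. Otherwise it is written $k\ge1$ times, with probability $(1-\p i)\p i^{k-1}$, where $\p i<1$. Each written bit is then flipped independently with probability $\p s$. For $\p s=0$ this is the deletion-duplication channel (DDC) of \cite{isw}, and for $\p i=\p s=0$ it is the binary deletion channel (BDC). Condition \eqref{eq_tail} holds with a $\theta$ that depends only on an upper bound for $\p i$.
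\end{eg}

Davey and MacKay \cite{dm} combined an LDPC code with a watermark and a forward-backward detector on the drift trellis. Ratzer \cite{ratzer} used markers. Goto and Kasai \cite{gk} proposed spatial coupling for synchronization errors and gave numerical evidence that it approaches the SIR. Irregular codes without markers were designed in \cite{shy}, and a recent coupled design is \cite{wbw}. We know of no earlier proof that an LDPC ensemble reaches the SIR of a channel with deletions under message passing. Efficient codes of other kinds are known to achieve capacity on the BDC and related channels. They are polar codes with guard bands \cite{tpfv} and concatenated codes with buffers between short inner blocks \cite{rub,plw}, and the latter run in quasi-linear time. These constructions insert symbols that let the receiver cut the output into blocks. The SIR of the BDC is positive for every $\p d<1$ \cite{jp}, so our result gives marker-free LDPC codes of positive rate over that whole range.

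For memoryless symmetric channels, Kudekar, Richardson and Urbanke \cite{kru} proved that coupled ensembles achieve capacity universally. Proofs by potential functions are given in \cite{yjnp,kymp}, and our Proposition~\ref{prop_sat} descends from their shift argument. That argument bounds a second derivative of the potential. Coupling on finite-state channels was studied in \cite{kk,nypn}. Kasai \cite{kasai} recently proved a capacity result for symmetric Markov noise, where a contraction of the two-state posterior supplies the derivative bound. We replace the derivative bound by monotonicity of conditional entropy. We also work with approximate fixed points, in order to bound the number of rounds. The use of random cosets and a windowed detector in density evolution is due to Kav\v ci\'c, Ma and Mitzenmacher \cite{kmm}.

\section{Codes on the Factor Graph of an SEC} \label{sec_code}

Summing over the values $s_j$ of $N_j$ gives
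\begin{equation} \label{eq_factor}
\msf P(y|x_{[n]})=\sum_{0=s_0\le\dots\le s_n=|y|}\ \prod_{j=1}^n q\big(y_{(s_{j-1},s_j]}\,|\,x_j\big).
\end{equation}
For the DDC, the path $N_{[n]}$ is equivalent to the state path of \cite{isw}. It is indexed by input time instead of output time. We join the trellis \eqref{eq_factor} to the following code.

\subsection{The Ensemble}

We use the $(l,r,w,L,M)$ ensemble of \cite{kru}, and put $\rho=l/r$. Each position in $[L]$ has $M$ bits with $l$ sockets each. Each position in $[L+w-1]$ has $\rho M$ checks with $r$ sockets each. The bit sockets at a position are put in uniformly random order and cut into $w$ equal groups, numbered from $0$. The same is done with the check sockets, and all these orders are independent. Group $j$ of bit position $i$ is joined, in order, to group $j$ of check position $i+j$. Unused check sockets are discarded, which leaves checks of low degree at both ends of the chain.

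Let $\mathbf H$ be the parity-check matrix. The code is the coset $\{x:\mathbf Hx=\sigma\}$, where $\sigma$ is uniform on the range of $\mathbf H$ and known to the decoder. Its rate is at least $1-\rho-w/L$. Averaged over $\sigma$ and a uniform message, the codeword is i.u.d. The bits are sent in order of position, $b$ at a time, in a \emph{frame} of $n=LM/b$ channel uses. Set
\[
D=n^{3/5},\qquad S=\lceil n^{2/3}\rceil,\qquad \ln^2n\le K\le\ln^3n .
\]
We always take $M$ to be a multiple of $rwbK$, and we divide the frame into \emph{segments} of $K$ symbols. Segments exist only in the decoder. Nothing marks them in the transmitted word.

\subsection{The Decoder}

The detector is matched to the following \emph{segment channel}. Feed $q$ with a two-sided i.u.d.\ sequence, and number the outputs so that $N_0=0$. Let $\Theta$ be independent and uniform on $[0:S-1]$. The input is $X_{[K]}$, and the output is the window $O=Y_{(-\Theta,\,2S-\Theta]}$. The offset $\Theta$ is not revealed. Then
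\begin{align}
\msf P(o|x_{[K]})=\frac1S\sum\ &\alpha(o_{(0,s_0]})\,\beta(o_{(s_K,2S]})\notag\\
&\times\prod_{j=1}^K q\big(o_{(s_{j-1},s_j]}\,|\,x_j\big), \label{eq_seg}
\end{align}
where the sum is over $0\le s_0\le\dots\le s_K\le 2S$ with $s_0<S$. Here $\alpha(y)$ is the probability that the output preceding the segment ends with $y$, and $\beta(y)$ is the probability that the output following it begins with $y$. For the BDC both equal $2^{-|y|}$. A factor with $s_j=2S$ is read as the probability that the string produced by $x_j$ begins with $o_{(s_{j-1},2S]}$. Thus \eqref{eq_seg} consists of $K$ sections of \eqref{eq_factor}, with a uniform prior on the initial state.

We allow the decoder to be unsure where the frame begins. Number the received symbols so that the frame produces $Y_{[N_n]}$. Symbols outside this range are arbitrary, and the decoder takes the origin to be an integer $\hat s$ with $|\hat s|\le D$. For an isolated frame, $\hat s=0$. For the segment that follows input $j$, the decoder draws a fresh \emph{dither} $\Theta'$, uniform on $[0:S-1]$, and fixes the window
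\begin{equation} \label{eq_window}
Y_{(a,\,a+2S]},\qquad a=\hat s+\lfloor\mu j\rfloor-\Theta' .
\end{equation}

Messages are log-likelihood ratios, and the bit-to-check messages start at zero. A round has three steps.
\begin{enumerate}
\item Each check sends the usual sum-product messages, with the sign given by its entry of $\sigma$.
\item Each bit passes the sum of its $l$ incoming messages to the detector as a prior. For each segment, the forward-backward algorithm on \eqref{eq_seg} returns an extrinsic message for each bit.
\item Each bit sends to each check the sum of its detector message and its other $l-1$ incoming messages.
\end{enumerate}
Undefined messages are set to zero. After $T$ rounds, each bit is decided from the sum of its detector message and all $l$ check messages. Finally, as long as flipping a single bit lowers the number of violated checks, such a bit is flipped.

We count an operation on reals, or an evaluation of $q$ or of one of its prefix or suffix probabilities, as one step. The weights $\alpha,\beta$ for a window satisfy renewal recursions that take $O(S^2)$ steps. A round therefore takes $O(nS^2)=O(n^{7/3})$ steps.

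\section{Achievable Rates} \label{sec_rates}

\begin{thm} \label{thm_main}
Let $0<R<R+\delta\le1$. There are integers $l,r,w,L,T$, depending only on $R$ and $\delta$, such that the ensemble has rate at least $R$, and there are sets $\mbb G_M$ of its graphs with $\msf P(\mbb G_M)\to1$, for which the following holds.

Fix $b$, $\mbb Y$ and $\theta$. For all large $M$, and every SEC $q$ from $\{0,1\}^b$ to $\mbb Y$ that satisfies \eqref{eq_tail} and $\mcl I(q)\ge R+\delta$, the decoder matched to $q$ has block error probability at most $\exp(-n^{1/6})$. This probability is averaged over the graph in $\mbb G_M$, the coset, the message and the dithers.
\end{thm}

No decoder does better with a uniformly random coset. Since $\sigma$ is a function of the i.u.d.\ codeword, $I(X;Y|\sigma)\le I(X;Y)$, and Fano's inequality excludes rates above $\mcl I(q)$.

\subsection{Coupling on an Arbitrary Block Channel}

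We recall some standard facts \cite[Ch.~4]{ru}, \cite{kymp}. Let $X$ be a uniform bit and $\Lambda$ its log-likelihood ratio given some observation. The \emph{density} of the observation is the law $\msf a$ of $(-1)^X\Lambda$. Write $\msf a\preceq\msf a'$ if $\msf a'$ is degraded with respect to $\msf a$. Mixtures, the bit-node convolution $\vn$ and the check-node convolution $\cn$ preserve this order. Put
\[
e_k(\msf a)=1-\msf E\tanh^{2k}(\Lambda/2),\qquad
\gamma_k=\frac{1}{2k(2k-1)\ln2},
\]
so that $\sum_{k\ge1}\gamma_k=1$. Each $e_k$ is linear in $\msf a$, lies in $[0,1]$, and does not decrease under degradation. The quantity $1-e_k$ is multiplicative under $\cn$. The conditional entropy $\msf H$ of $X$ satisfies
\begin{align}
\msf H(\msf a)&=\sum_k\gamma_ke_k(\msf a),\notag\\
\langle\msf a,\msf b\rangle\triangleq\msf H(\msf a\vn\msf b)&=\sum_k\gamma_ke_k(\msf a)e_k(\msf b). \label{eq_form}
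\end{align}
The second line follows from the duality rule $\msf H(\msf a\vn\msf b)+\msf H(\msf a\cn\msf b)=\msf H(\msf a)+\msf H(\msf b)$. We extend $e_k$, $\msf H$ and $\langle\cdot,\cdot\rangle$ linearly to differences of densities. The Bhattacharyya parameter $\msf B$ is linear, monotone under degradation, multiplicative under $\vn$ and subadditive under $\cn$. It satisfies $\msf H\le\msf B\le\sqrt{\msf H}$.

Now take any channel from $\kappa$ i.u.d.\ bits $X_{[\kappa]}$ to an output $O$. Let $U_j$ be an observation of $X_j$ through a symmetric channel of density $\msf a$, with independent noise for each $j$. Define
\[
G(\msf a)=\tfrac1\kappa H(X_{[\kappa]}|O,U_{[\kappa]}),\qquad G_0=\tfrac1\kappa H(X_{[\kappa]}|O).
\]
Then $0\le G(\msf a)\le\min\{G_0,\msf H(\msf a)\}$. Let $\phi(\msf a)$ be the average over $j$ of the density of $(O,U_{[\kappa]\setminus\{j\}})$ as an observation of $X_j$. Put
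\[
V(\msf y)=\phi(\msf y^{\vn l})\vn\msf y^{\vn(l-1)} .
\]
Both $\phi$ and $V$ preserve $\preceq$. \emph{Coupled density evolution} is the recursion
\begin{align}
\msf y_i^{(t)}&=\frac1w\sum_{j=0}^{w-1}\Big(\frac1w\sum_{j'=0}^{w-1}\msf x^{(t)}_{i+j-j'}\Big)^{\cn(r-1)}, \label{eq_de}\\
\msf x_i^{(t+1)}&=V(\msf y_i^{(t)}),\qquad i\in[L].\notag
\end{align}
For $i\in[L]$, the initial density $\msf x_i^{(0)}$ is that of a useless observation. For $i\notin[L]$, the density $\msf x_i^{(t)}$ is always that of a perfect observation.

\begin{lem} \label{lem_hybrid}
If $\msf y\preceq\msf y'$, then
\[
l\,\langle V(\msf y),\msf y'-\msf y\rangle\le G(\msf y'^{\vn l})-G(\msf y^{\vn l}).
\]
\end{lem}
\begin{IEEEproof}
Give each bit $l$ observations of density $\msf y$, and change these $l\kappa$ observations to density $\msf y'$ one at a time. Suppose the observation $U$ being changed belongs to $X_j$. Let $W$ consist of $O$ and all the other observations. Then
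\[
H(X_{[\kappa]}|W,U)=H(X_j|W,U)+H(X_{[\kappa]}|X_j,W).
\]
The last term does not involve $U$. So the change raises the left side by $\langle\msf b,\msf y'-\msf y\rangle$, where $\msf b$ is the density of $W$ as an observation of $X_j$. Let $\msf b_j$ be the same density before any change was made. Then $\msf b_j\preceq\msf b$, and by \eqref{eq_form} the increase is at least $\langle\msf b_j,\msf y'-\msf y\rangle$. Sum over all changes, and note that the average of $\msf b_j$ over $j$ is $V(\msf y)$.
\end{IEEEproof}

\begin{prop} \label{prop_sat}
Let $\rho\in(0,1)$ be rational and $0<\Delta<1/2$. There are integers $l\ge5$, $r=l/\rho$ and $w$, depending only on $\rho$ and $\Delta$, with the following property. For every $\kappa$, every channel with $G_0\le\rho(1-2\Delta)$, and all $L,u\ge1$,
\[
\msf B\big(\msf x_i^{(Lw+u)}\big)\le2^{-u}\qquad\forall\ i .
\]
\end{prop}
\begin{IEEEproof}
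Let $f(h)=h+(1-h)\ln(1-h)$. On $[0,1]$ this function is convex, increases from $0$ to $1$, and satisfies $f(h)\ge h^2/2$. Define $h_0<1$ by $f(h_0)=1-\Delta$. Choose $l\ge5$ so large that $r=l/\rho$ is an integer and
\begin{equation} \label{eq_choice}
h_0^{\,l/2-2}\le\rho/4,\qquad r\le2^{l-3}.
\end{equation}
Then choose $w\ge128\,r/\Delta$.

\emph{An approximate fixed point.} We compare \eqref{eq_de} with a one-sided system. In it, $\msf x_i$ is perfect for $i\le0$. For every $i\ge1$ it starts useless and is updated to $V(\msf y_{\min\{i,L\}})$. By induction, this system is degraded with respect to the true one, becomes more degraded as $i$ grows, and improves as $t$ grows. The sum $\sum_{i\in[L]}\msf H(\msf x_i)$ starts at $L$ and stays non-negative. Hence there is a time $t_0<Lw$ at which
\begin{equation} \label{eq_approx}
\sum_{i\in[L]}\msf H(\msf x_i-\msf x_i^+)\le1/w .
\end{equation}
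Here and below, $\msf x_i,\msf y_i$ are the one-sided densities at time $t_0$, and $\msf x_i^+$ are those at time $t_0+1$. For large $i$, $\msf y_i$ equals $\msf y\triangleq\msf x_L^{\cn(r-1)}$. Put $h=\msf H(\msf y)$ and $\msf d_i=\msf y_i-\msf y_{i-1}$. We estimate the finite sum
\[
A=\sum_{i\ge1}\langle\msf x_i,\msf d_i\rangle
\]
from both sides.

\emph{The check side.} Fix $k$ and put
\[
z_m=\frac1w\sum_{j=0}^{w-1}e_k(\msf x_{m-j}),\qquad g(z)=1-(1-z)^{r-1}.
\]
The sequence $z_m$ increases from $0$ to $z\triangleq e_k(\msf x_L)$. By \eqref{eq_de}, $e_k(\msf y_i)=\frac1w\sum_{j=0}^{w-1}g(z_{i+j})$. It follows that
\begin{equation} \label{eq_step}
0\le e_k(\msf d_i)\le1/w,\qquad\sum_ie_k(\msf d_i)\le1 .
\end{equation}
Exchanging the order of summation gives
\begin{align*}
\sum_ie_k(\msf x_i)e_k(\msf d_i)&=\sum_mz_m\big(g(z_m)-g(z_{m-1})\big)\\
&\ge\int_0^z\zeta g'(\zeta)\,d\zeta\\
&=\frac{1-(1-z)^{r-1}(1+(r-1)z)}{r}.
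\end{align*}
Since $(r-1)z\le-\ln(1-g(z))$, the last numerator is at least $f(g(z))=f(e_k(\msf y))$. Averaging with the weights $\gamma_k$ and using Jensen's inequality, we obtain
\begin{equation} \label{eq_lower}
A\ge f(h)/r .
\end{equation}

\emph{The channel side.} We have $\msf x_i^+\preceq V(\msf y_i)$ for all $i\ge1$. Therefore
\begin{align*}
A\le{}&\sum_{i\ge1}\langle\msf x_i-\msf x_i^+,\msf d_i\rangle+\sum_{i\ge1}\langle V(\msf y_i)-V(\msf y_{i-1}),\msf d_i\rangle\\
&+\sum_{i\ge1}\langle V(\msf y_{i-1}),\msf d_i\rangle .
\end{align*}
By the second part of \eqref{eq_step}, the first sum is at most $\sum_k\gamma_k\max_{i\in[L]}e_k(\msf x_i-\msf x_i^+)$. This is at most $1/w$ by \eqref{eq_approx}. By the first part of \eqref{eq_step}, the second sum is at most $\frac1w\sum_i\msf H(V(\msf y_i)-V(\msf y_{i-1}))$. This telescopes to at most $1/w$, however steep $V$ may be. By Lemma~\ref{lem_hybrid}, the third sum is at most $G(\msf y^{\vn l})/l$. Also $G(\msf y^{\vn l})\le\msf B(\msf y)^l\le h^{l/2}$. Together with \eqref{eq_lower}, these bounds give
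\begin{equation} \label{eq_key}
f(h)\le\frac1\rho\min\{G_0,h^{l/2}\}+\frac{2r}{w}.
\end{equation}

\emph{Conclusion.} The first term of the minimum gives $f(h)\le1-\Delta$, so $h\le h_0$. The second term and \eqref{eq_choice} then give $h^2/2\le h^2/4+2r/w$. Hence $h\le1/4$ and $\msf B(\msf y)\le1/2$.

Return to the true system and let $\epsilon_t=\max_i\msf B(\msf y_i^{(t)})$. We have shown that $\epsilon_{t_0}\le1/2$. From \eqref{eq_de}, $\msf B(\msf x_i^{(t+1)})\le\epsilon_t^{l-1}$ and $\epsilon_{t+1}\le r\epsilon_t^{l-1}$. By \eqref{eq_choice}, $\epsilon_{t+1}\le\epsilon_t/2$ for all $t\ge t_0$, and the claim follows.
\end{IEEEproof}

\subsection{Belief Propagation on the SEC}

In this subsection $q$ is as in Theorem~\ref{thm_main}. Condition \eqref{eq_tail} bounds $\mu$ from above, and the inequality $bR\le b\,\mcl I(q)\le\mu\log|\mbb Y|$ bounds it from below. All estimates are therefore uniform in $q$. We first show that the segment channel loses no rate in the limit.

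\begin{lem} \label{lem_seg}
The segment channel, with $\kappa=bK$, has $G_0\le1-\mcl I(q)+o(1)$ as $n\to\infty$.
\end{lem}
\begin{IEEEproof}
Reveal $\Theta$ and $\min\{N_K,S+1\}$. This lowers the entropy of $X_{[K]}$ by at most $2\log(S+2)$. It also determines $Y_{[N_K]}$ from $O$ unless $N_K>S$, an event of probability at most $\mu K/S$. Hence
\[
G_0\le\frac{H(X_{[K]}|Y_{[N_K]})}{bK}+\frac{2\log(S+2)}{bK}+\frac{\mu K}{S}.
\]
The first term is at most $1-\mcl I(q)$, because \eqref{eq_sir} is an infimum. The other two tend to zero.
\end{IEEEproof}

The actual windows \eqref{eq_window} are not independent uses of the segment channel, since one deletion shifts all later outputs. The dithers remove this dependence for all but a vanishing fraction of the segments.

\begin{lem} \label{lem_de}
Fix $l,r,w,L,T$ and $\varepsilon>0$. Let $\msf x_i^{(T)}$ be given by \eqref{eq_de} for the segment channel. For large $M$, with probability at least $1-\exp(-cn^{1/5})$, the fraction of wrong decisions after $T$ rounds is at most $\max_i\msf B(\msf x_i^{(T)})+\varepsilon$.
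\end{lem}
\begin{IEEEproof}
Regard each segment as one node, of degree $lbK$, in the Tanner graph. The decoder is then the sum-product algorithm on a graph of segments and checks. A ball of radius $2T+2$ in this graph has $n^{o(1)}$ nodes, because $K$ is polylogarithmic. So changing one window, edge, transmitted bit or entry of $\sigma$ changes the number of wrong decisions by at most $n^{o(1)}$.

\emph{An ideal run.} We generate the codeword $X$ as i.u.d.\ and put $\sigma=\mathbf HX$. Extend the frame on both sides by fictitious i.u.d.\ inputs and their output strings. For the segment that follows input $j$, put
\[
d=N_j-\hat s-\lfloor\mu j\rfloor,\qquad\Theta=(\Theta'+d)\bmod S .
\]
The dithers are independent of the graph, the inputs, the strings and $\hat s$. Hence the offsets $\Theta$ are also i.u.d.\ and independent of all these.

Let $S'=\lceil4S/\mu\rceil$. The \emph{ideal window} of the segment consists of the $2S$ output symbols that follow index $N_j-\Theta$. We form it from the strings of inputs $j-S'+1,\dots,j+S'$ only, and pad it with a fixed symbol if they do not suffice. Padding is needed with probability at most $e^{-cS}$. The \emph{ideal run} is the decoder applied to the ideal windows. Let $E$ be its number of wrong decisions.

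\emph{The mean of $E$.} Fix a bit and reveal its computation graph one edge at a time. Only $n^{o(1)}$ edges are revealed. Up to a total variation error of $n^{-1+o(1)}$, their group numbers are independent and uniform, and each bit reached is uniform within its position. The probability that two of the segments reached lie within $3S'$ inputs of each other, or that a check is reached twice, is at most $n^{o(1)}S'/M=o(1)$.

Otherwise the computation graph is a tree, and its segments use disjoint sets of inputs and strings. Apart from padding, they are independent uses of the segment channel, so all messages are exact log-likelihood ratios. A check observes a bit through a symmetric channel, because its entry of $\sigma$ is that bit plus a parity of independent bits. The densities on this tree therefore obey \eqref{eq_de}. Discarded sockets supply the perfect densities, and the uniform place of a bit in its segment supplies the average in $\phi$. Error probability is at most $\msf B$, so
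\[
\msf E(E)\le\Big(\max_i\msf B(\msf x_i^{(T)})+o(1)\Big)LM .
\]

\emph{Concentration.} Divide the inputs, including the fictitious ones that are used, into $O(n/S)$ groups of $S$ consecutive symbols. Attach to each group its output strings and the offsets of the segments that begin in it. The groups are independent. Changing one affects $O(S)$ ideal windows, bits and entries of $\sigma$, so it changes $E$ by at most $Sn^{o(1)}$. A transposition in one of the socket orders changes $E$ by at most $n^{o(1)}$. Reveal the orders one socket at a time, as in \cite{ru}, and then reveal the groups. The squares of the bounds on the martingale increments sum to $nS\,n^{o(1)}$. Azuma's inequality gives
\[
\msf P\big(E>\msf E(E)+\varepsilon LM/2\big)\le\exp(-n^{1/3-o(1)}).
\]

\emph{The actual run.} By \eqref{eq_tail} and Bernstein's inequality, with probability $1-\exp(-cn^{1/5})$ no window is padded and
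\begin{equation} \label{eq_drift}
|N_j-\mu j|\le D\qquad\forall\ j\le n .
\end{equation}
Then $|d|\le3D$ for every segment. If $3D\le\Theta<S-3D$, it follows that $\Theta=\Theta'+d$, that is, $a=N_j-\Theta$ in \eqref{eq_window}. If in addition $S'\le j\le n-S'$, the actual and ideal windows are equal.

The second condition fails for $O(S)$ segments. The first fails independently for each segment, with probability $O(n^{-1/15})$. By Hoeffding's inequality, at most $n^{0.95}$ windows differ, except with probability $\exp(-n^{0.8})$. The numbers of wrong decisions in the two runs then differ by at most $n^{0.95+o(1)}=o(n)$.
\end{IEEEproof}

The remaining errors are removed by the argument of Sipser and Spielman \cite{ss}, which we repeat for this ensemble.

\begin{lem} \label{lem_flip}
Let $l\ge5$. There are $\eta=\eta(l,r,L)>0$ and sets $\mbb G_M$ of graphs with $\msf P(\mbb G_M)\to1$ on which bit flipping corrects any $\eta M/3$ errors.
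\end{lem}
\begin{IEEEproof}
Let $\mbb G_M$ be the graphs in which every set of $s$ bits, $1\le s\le\eta M$, has more than $3ls/4$ neighbors. Reveal the $ls$ edges of a given set in turn. For $s\le M/2$, each one meets a check already met with conditional probability at most $2rs/M$. Hence
\[
1-\msf P(\mbb G_M)\le\sum_{1\le s\le\eta M}\Big(\frac{eLM}{s}\Big)^s2^{ls}\Big(\frac{2rs}{M}\Big)^{ls/4}.
\]
Since $l/4>1$, this tends to zero if $\eta$ is small.

On such a graph, a set of $s$ errors with $1\le s\le\eta M$ meets more than $ls/2$ checks in exactly one edge. These checks are violated, and some bit lies in more than $l/2$ of them, so a flip is available. The number of violated checks starts at no more than $l\eta M/3$ and decreases. For large $M$, the number of errors therefore never reaches $\lfloor\eta M\rfloor$, and flipping stops only when no error remains.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
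Choose a rational $\rho$ between $1-R-\delta/2$ and $1-R-\delta/4$, and let $\Delta=\delta/8$. Take $l,r,w$ from Proposition~\ref{prop_sat}, and take $L\ge4w/\delta$. The rate is then at least $R$. Take $\eta$ from Lemma~\ref{lem_flip}, choose $u$ with $2^{-u}\le\eta/(6L)$, and put $T=Lw+u$. All these choices depend only on $R$ and $\delta$.

By Lemma~\ref{lem_seg}, for large $M$ the segment channel has $G_0\le\rho-\delta/4\le\rho(1-2\Delta)$. This channel varies with $M$, but Proposition~\ref{prop_sat} gives $\msf B(\msf x_i^{(T)})\le2^{-u}$ for each such $M$. Apply Lemma~\ref{lem_de} with $\varepsilon=\eta/(6L)$. At most $\eta M/3$ errors remain, except with probability $\exp(-cn^{1/5})$. Conditioning on $\mbb G_M$ at most doubles this probability, and Lemma~\ref{lem_flip} completes the proof.
\end{IEEEproof}

\subsection{One Code for All Noisy DDCs}

\begin{cor} \label{cor_univ}
Fix $R,\delta$ as in Theorem~\ref{thm_main}, and $\bar p<1$. For all large $M$, one coset code from the ensemble has average block error probability at most $1/n$ on every channel of Example~\ref{eg_ddc} with $\p i\le\bar p$ and SIR at least $R+\delta$. The decoder is deterministic and uses a rounded value of $(\p d,\p i,\p s)$.
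\end{cor}
\begin{IEEEproof}
Inside this set of parameters choose an $n^{-3}$-net with $O(n^9)$ points. By Theorem~\ref{thm_main}, the sum of the error probabilities over the net has mean $O(n^9)\exp(-n^{1/6})$. Fix a graph, a coset and dithers for which the sum is at most its mean. For any other parameter value, decode as for the nearest net point. For every codeword, the two output laws are within $O(n\cdot n^{-3})$ in total variation.
\end{IEEEproof}

\subsection{Capacity in Quasi-Linear Time}

To go beyond the SIR we use Gallager's device \cite{gal} of mapping uniform bits to inputs with a prescribed law. To lower the cost we send short frames with nothing between them. Each decoded frame serves as a known watermark \cite{dm} that locates the next one.

\begin{cor} \label{cor_cap}
Let $q$ be a memoryless SEC with finite alphabets that satisfies \eqref{eq_tail}, and let $0<R'<C$. There are a fixed map $F:\{0,1\}^b\to\mbb X^m$ and a fixed choice of $l,r,w,L,T$ with the following property. Consecutive frames of coupled LDPC coset codes, mapped by $F$, form codes of length $\nu\to\infty$ and rate at least $R'$ with average block error probability at most $1/\nu$. Encoding and decoding take $\nu(\log\nu)^{O(1)}$ steps.
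\end{cor}
\begin{IEEEproof}
\emph{Shaping.} By Theorem~\ref{thm_dob} and continuity, for each $m$ there are $b$ and $F$ such that the image of a uniform word gives $I(X_{[m]};Y_{[N_m]})\ge mC-1$. The composition $q'$ of $F$ with $m$ uses of $q$ is a memoryless SEC on $\{0,1\}^b$ with exponential tails. Revealing the length of each of its output strings costs $O(\log m)$ bits per use, so $b\,\mcl I(q')\ge mC-O(\log m)$. Fix $m$ so that this exceeds $mR'$. Theorem~\ref{thm_main} then applies to $q'$ with $R=mR'/b$. From now on, symbols and lengths refer to $q'$.

Take frames of length $n=\Theta(\ln^7\nu)$, with independent graphs from $\mbb G_M$ and independent cosets. The whole input is then i.u.d. It remains to give each frame an origin that is correct to within $D$.

\emph{Locating the next frame.} Fix $k$ so large that
\[
2\tau\triangleq I(X_{[k]};Y_{[N_k]})-H(N_k)>0 .
\]
For a word $x$ of $k$ symbols and a string $y$, put
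\[
\psi(x,y)=\msf P(N_k=|y|)\,\frac{\msf P(y|x)}{\msf P(y)},
\]
and $\psi=0$ if $\msf P(y)=0$. Here $\msf P(y)$ is the output law of $k$ i.u.d.\ symbols. Let $x^1,\dots,x^J$ be the last $J=\lfloor\sqrt n\rfloor$ words of $k$ symbols in the decoded frame. By dynamic programming, maximize
\[
\prod_{j=1}^J\psi\big(x^j,Y_{(s_{j-1},s_j]}\big)
\]
over all $s_0\le\dots\le s_J$ that lie within $3D$ of $\hat s+\mu n$ and have $s_J-s_0\le D/2$. Use the maximizing $s_J$ as the next origin.

We bound the failure probability of this rule when $x^1,\dots,x^J$ are the transmitted words, $|\hat s|\le D$, and \eqref{eq_drift} holds. The true parsing is then among those searched, except with probability $e^{-cD}$. Its factors are i.i.d.\ with $\msf E\log\psi=2\tau$. By the Cauchy--Schwarz inequality and \eqref{eq_tail},
\[
\big(\msf E\,\psi^{-1/4}\big)^2\le\sum_s\msf P(N_k=s)^{1/2}<\infty .
\]
By the Chernoff bound, the true product exceeds $2^{\tau J}$ except with probability $e^{-cJ}$.

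Now consider parsings that lie wholly before or wholly after the true one. They use output strings that are independent of $x^1,\dots,x^J$. For a uniform word $x$ and any fixed $y$, we have $\msf E\,\psi(x,y)\le\msf P(N_k=|y|)$. So the products of all such parsings with a given start have total mean at most $1$, where the start is counted from the nearer end of the true parsing. There are $O(D)$ possible starts. By Markov's inequality, none of these products reaches $2^{\tau J}$, except with probability $O(D)2^{-\tau J}$. The maximizing parsing therefore meets the true one, and $|s_J-N_n|\le D$.

\emph{Error and cost.} The origin of a frame does not depend on that frame's dithers, so Theorem~\ref{thm_main} applies to it. A union bound over the first frame at which decoding or locating fails gives error probability $O(\nu)\exp(-n^{1/6})\le1/\nu$. The graphs, cosets and dithers can be fixed by averaging. Encoding, decoding and locating each take $n^{O(1)}$ steps per frame, which gives the stated cost.
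\end{IEEEproof}

\section{Conclusions} \label{sec_conc}

The factor graph suggested in \cite{isw} does lead to codes of optimal rate. On memoryless SECs with finite alphabets and exponential tails, coupled LDPC coset codes recover their own timing and reach the SIR, and with shaping they reach the capacity.

The result is asymptotic. The degrees grow as the gap shrinks, and the proof gives no practical block length. It concerns a detector that restarts in every segment, and we have not analyzed a single forward-backward pass over the whole frame. We also leave open whether, for fixed degrees, the BP threshold of the coupled ensemble on an SEC equals the maximum a posteriori threshold of the uncoupled one. Since Proposition~\ref{prop_sat} uses only the entropy $G_0$, an extension to SECs with memory or to several traces would rest on counterparts of Lemmas~\ref{lem_seg} and \ref{lem_de}.

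\begin{thebibliography}{99}

\bibitem{isw} A.~R. Iyengar, P.~H. Siegel, and J.~K. Wolf, ``Modeling and information rates for synchronization error channels,'' in \emph{Proc. IEEE ISIT}, 2011, arXiv:1106.0070.

\bibitem{dob} R.~L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol.~3, no.~4, 1967.

\bibitem{dm} M.~C. Davey and D.~J.~C. MacKay, ``Reliable communication over channels with insertions, deletions, and substitutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

\bibitem{ratzer} E.~A. Ratzer, ``Marker codes for channels with insertions and deletions,'' \emph{Ann. T\'el\'ecommun.}, vol.~60, 2005.

\bibitem{gk} R.~Goto and K.~Kasai, ``Sparse graph codes for channels with synchronous errors,'' \emph{IEICE Trans. Fundamentals}, vol.~E101-A, 2018.

\bibitem{shy} R.~Shibata, G.~Hosoya, and H.~Yashima, ``Design of irregular LDPC codes without markers for insertion/deletion channels,'' in \emph{Proc. IEEE GLOBECOM}, 2019.

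\bibitem{wbw} F.~Walter, J.~Bariffi, and A.~Wachter-Zeh, ``Orthogonal SC-LDPC codes for the IDS channel,'' arXiv:2610.14308, 2026.

\bibitem{tpfv} I.~Tal, H.~D. Pfister, A.~Fazeli, and A.~Vardy, ``Polar codes for the deletion channel: Weak and strong polarization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~4, 2022.

\bibitem{rub} I.~Rubinstein, ``Explicit and efficient construction of nearly optimal rate codes for the binary deletion channel and the Poisson repeat channel,'' in \emph{Proc. ICALP}, 2022.

\bibitem{plw} F.~Pernice, R.~Li, and M.~Wootters, ``Efficient capacity-achieving codes for general repeat channels,'' in \emph{Proc. IEEE ISIT}, 2022.

\bibitem{jp} R.~Jeong and F.~Pernice, ``The random subsequence model and uniform codes for the deletion channel,'' arXiv:2604.07234, 2026.

\bibitem{kru} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.

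\bibitem{yjnp} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{kymp} S.~Kumar, A.~J. Young, N.~Macris, and H.~D. Pfister, ``Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014.

\bibitem{kk} S.~Kudekar and K.~Kasai, ``Threshold saturation on channels with memory via spatial coupling,'' in \emph{Proc. IEEE ISIT}, 2011.

\bibitem{nypn} P.~S. Nguyen, A.~Yedla, H.~D. Pfister, and K.~R. Narayanan, ``Threshold saturation of spatially-coupled codes on intersymbol-interference channels,'' in \emph{Proc. IEEE ICC}, 2012.

\bibitem{kasai} K.~Kasai, ``Spatially coupled MacKay--Neal codes on symmetric Markov noise: A reduction to BMS channels,'' arXiv:2610.00227, 2026.

\bibitem{kmm} A.~Kav\v ci\'c, X.~Ma, and M.~Mitzenmacher, ``Binary intersymbol interference channels: Gallager codes, density evolution, and code performance bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, 2003.

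\bibitem{ru} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{ss} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{gal} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\end{thebibliography}

\end{document}
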